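# A Short Proof of the Global Convergence of Modified Polak–Ribière–Polyak Type Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the global convergence of the three-term ZPRP conjugate gradient method of Zheng and Shi. For a continuously differentiable function on $\mathbb R^n$ with bounded initial level set, the gradients are shown to tend to zero under either the Wolfe or the Armijo-type line search. One passage to the limit treats both searches, with no Zoutendijk condition, mean value theorem or Lipschitz estimate. The proof also covers the Hestenes–Stiefel and Liu–Storey variants. All four original convergence theorems follow without their Lipschitz assumption, and the lower limit in the two Armijo-type theorems becomes a limit.

## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them suitable for large instances of the problem

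$$\min\{f(x):x\in\mathbb R^n\}. \tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$, and $\|\cdot\|$ is the Euclidean norm. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$

and we write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. Two rules for the steplength are considered. The Wolfe line search, with $0<\delta\le\sigma<1$, requires

$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{3}$$

The Armijo-type line search, with $0<\rho,\delta<1$, takes

$$\alpha_k=\max\left\{t\in\{\rho,\rho^2,\dots\}: f(x_k+td_k)-f(x_k)+\delta t^2\|d_k\|^2\le0\right\}. \tag{4}$$

Classical choices of $d_k$ are due to Polak, Ribière and Polyak (PRP) [1,2], Hestenes and Stiefel (HS) [3], and Liu and Storey (LS) [4]. Powell [5] showed that the PRP method can fail on nonconvex functions, even with exact line searches. Zhang, Zhou and Li [6] added a third term to the PRP direction so that $g_k^Td_k=-\|g_k\|^2$, and proved convergence under an Armijo-type search. For a related three-term method, Wu [7] obtained a lower bound on the steplengths and convergence under the Wolfe search.

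Zheng and Shi [8] safeguarded the denominator in the direction of [6], which led to the ZPRP, ZHS and ZLS methods. They assumed a bounded level set and a gradient that is Lipschitz continuous near it. Their Theorems 1 and 3 derive $\lim\|g_k\|=0$ under (3) from the Zoutendijk condition [9]

$$\sum_{k\ge0}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty. \tag{5}$$

Their Theorems 2 and 4 give $\liminf\|g_k\|=0$ under (4) by a second argument. It distinguishes two cases according to $\liminf\alpha_k$, and applies the mean value theorem and a Lipschitz estimate at the rejected step $\alpha_k/\rho$.

Convergence proofs for descent methods without a Lipschitz constant have a long history; see Wolfe [10]. The closest to ours are those of Bertsekas [11, Proposition 1.2.1] and Mannel [12, Theorems 4.10 and 4.11]. Bertsekas treats gradient related directions with the standard Armijo rule. He shows that the steplengths vanish along a subsequence with a nonstationary limit, and then applies the mean value theorem at the rejected steps. Mannel treats a quasi-Newton method in Hilbert space. He uses rejected steps and the mean value theorem for the standard Armijo rule, and a separate Zoutendijk-type lemma for the Wolfe search.

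We keep the opening of Bertsekas' argument, but let both the points and the directions converge *before* asking why a step cannot be too short. Nothing then remains to be estimated. For (3), the limit of the second inequality is itself a contradiction. For (4), it suffices to test one fixed steplength at the limit. This last device, that a strict decrease at one point persists at nearby points, is in the spirit of Polak's convergence theory [13]. These tools are classical, and the contribution is their arrangement into one short proof of all the convergence theorems of [8].

Section 2 states the ZPRP method and verifies two properties of its directions. Section 3 proves convergence, and Section 4 covers the HS and LS variants. Section 5, which is not needed for the proofs, shows that (5) can fail under our assumptions.

## 2. The ZPRP Method and Its Properties

Fix $\mu>0$. The ZPRP directions are $d_0=-g_0$ and, for $k\ge1$,

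$$d_k=-g_k+\frac{(g_k^Ty_{k-1})\,d_{k-1}-(g_k^Td_{k-1})\,y_{k-1}}{D_k}, \tag{6}$$

where

$$D_k=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ \|g_{k-1}\|^2\}. \tag{7}$$

This is formula (11) of [8] with $\beta_k=g_k^Ty_{k-1}/D_k$, after cancelling the factor $g_k^Ty_{k-1}$ in its third term. The form (6) remains defined when that factor is zero.

**Algorithm 1** (ZPRP method [8])

- **Step 0:** Choose $x_0\in\mathbb R^n$, and put $d_0=-g_0$ and $k=0$.
- **Step 1:** Terminate if $g_k=0$.
- **Step 2:** Obtain $\alpha_k$ from the chosen line search, (3) or (4), and $x_{k+1}$ from (2).
- **Step 3:** Form $d_{k+1}$ from (6) and (7), increase $k$ by one, and return to Step 1.

A finite run ends at a stationary point, so we consider only infinite runs. The next lemma contains the sufficient descent and trust region properties observed in [8]. We prove it in full.

**Lemma 1.** *Let $d_0=-g_0$, and let $d_k$ be given by (6), where $D_k>0$ and $D_k\ge\mu\|d_{k-1}\|\|y_{k-1}\|$. Then, for all $k\ge0$,*

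$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\le\Big(1+\frac2\mu\Big)\|g_k\|. \tag{8}$$

**Proof of Lemma 1.** The case $k=0$ is clear. For $k\ge1$, the numerator in (6) is orthogonal to $g_k$, which gives the equality. By the Cauchy–Schwarz inequality, its norm is at most $2\|g_k\|\|d_{k-1}\|\|y_{k-1}\|\le 2D_k\|g_k\|/\mu$, which gives the inequality. ☐

A restart $d_k=-g_k$ also satisfies (8). The results below therefore remain valid if one prefers to restart when $g_k^Ty_{k-1}=0$.

## 3. Global Convergence of the ZPRP Method

Besides the continuous differentiability of $f$, we need only the first half of the assumption made in [8].

**Assumption 1.** *The set $\Omega=\{x\in\mathbb R^n:f(x)\le f(x_0)\}$ is bounded.*

**Theorem 1.** *Under Assumption 1, the ZPRP method with either the Wolfe line search (3) or the Armijo-type line search (4) satisfies*

$$\lim_{k\to\infty}\|g_k\|=0. \tag{9}$$

**Proof of Theorem 1.** Put $\Delta_k=f(x_k)-f(x_{k+1})$. By (8) and the line search,

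$$\Delta_k\ge\delta\alpha_k\|g_k\|^2\ \text{ under (3)},\qquad \Delta_k\ge\delta\alpha_k^2\|d_k\|^2\ \text{ under (4)}. \tag{10}$$

Thus $f(x_k)$ decreases and the iterates stay in the compact set $\Omega$. Hence $\Delta_k\to0$ and $\{g_k\}$ is bounded. By (8), $\{d_k\}$ is bounded too.

If (9) fails, there is a subsequence along which $x_k\to x$ and $d_k\to d$, with $g(x)\ne0$. From now on $k$ runs through this subsequence. By (8),

$$g(x)^Td=-\|g(x)\|^2<0. \tag{11}$$

As $g(x)$ and $d$ are both nonzero, (10) forces $\alpha_k\to0$.

*Wolfe search.* Since $x_k+\alpha_kd_k\to x$, the second inequality in (3) gives $g(x)^Td\ge\sigma g(x)^Td$ in the limit. This contradicts (11), because $\sigma<1$.

*Armijo-type search.* As $t\downarrow0$,

$$f(x+td)-f(x)+\delta t^2\|d\|^2=t\,g(x)^Td+o(t).$$

By (11), we can fix $t\in\{\rho,\rho^2,\dots\}$ for which the left side is negative. By continuity, it stays negative when $(x,d)$ is replaced by $(x_k,d_k)$ with $k$ large. Then (4) gives $\alpha_k\ge t$, which contradicts $\alpha_k\to0$. ☐

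Theorem 1 contains Theorems 1 and 2 of [8].

**Remark 1.** The proof uses compactness in $\mathbb R^n$ and gives no rate. The Wolfe proof in [8] also yields $\sum\|g_k\|^2<\infty$ as an intermediate step. If $g$ is Lipschitz continuous on $\Omega$ with constant $L$, the usual calculation behind (5) recovers this. Indeed, with $C=1+2/\mu$, relations (3), (8) and (10) give

$$(1-\sigma)\|g_k\|^2\le y_k^Td_k\le L\alpha_k\|d_k\|^2\le \frac{LC^2}{\delta}\Delta_k,$$

and the sum of the right sides telescopes.

## 4. Extension to the HS and LS Methods

The ZHS and ZLS methods of [8] use (6) with the denominators

$$D_k^{ZHS}=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ d_{k-1}^Ty_{k-1}\},$$

$$D_k^{ZLS}=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ -g_{k-1}^Td_{k-1}\}.$$

If a denominator vanishes, as $D_k^{ZHS}$ does when $y_{k-1}=0$, then so does the numerator in (6), and we set $d_k=-g_k$.

**Theorem 2.** *Under Assumption 1, the ZHS and ZLS methods with either line search (3) or (4) satisfy $\lim_{k\to\infty}\|g_k\|=0$.*

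**Proof of Theorem 2.** Both denominators are at least $\mu\|d_{k-1}\|\|y_{k-1}\|$. So (8) follows from the proof of Lemma 1 when the denominator is positive, and from $d_k=-g_k$ when it is zero. The proof of Theorem 1 uses no property of the directions other than (8). ☐

Theorem 2 contains Theorems 3 and 4 of [8].

## 5. An Example

Under the hypotheses of Theorem 1, the Zoutendijk condition (5) can fail and the steplengths can tend to zero. Thus neither (5) nor a uniform positive lower bound on $\alpha_k$ could serve as an intermediate step in this generality.

Let $n=1$. Define $h(0)=0$, $h(s)=(1-\log_4s)^{-1/2}$ for $0<s\le1$, and $h(s)=1$ for $s>1$. This function is continuous and nondecreasing, so

$$f(x)=\int_0^{|x|}h(s)\,ds$$

is convex and continuously differentiable. For $x_0=1$ we have $\Omega=[-1,1]$.

In one dimension the numerator in (6) is zero, so $d_k=-g_k$. By induction, the steplengths $\alpha_k=5\cdot4^{-k-1}\sqrt{k+1}$ produce

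$$x_k=\Big(-\frac14\Big)^k,\qquad g_k=\frac{(-1)^k}{\sqrt{k+1}}.$$

The second inequality in (3) holds because $g_{k+1}d_k>0$. The first holds for every $\delta\le2/5$, because

$$f(x_k)-f(x_{k+1})=\int_{4^{-k-1}}^{4^{-k}}h(s)\,ds\ge\frac{3\cdot4^{-k-1}}{\sqrt{k+2}}\ge\frac{3}{5\sqrt2}\,\alpha_kg_k^2>\frac25\,\alpha_kg_k^2.$$

This is therefore a run of the ZPRP method with the Wolfe search, and $g_k\to0$ as Theorem 1 asserts. However, $\alpha_k\to0$, and the series in (5) is $\sum_{k\ge0}1/(k+1)=\infty$.

## 6. Conclusions

For a continuously differentiable function on $\mathbb R^n$ with bounded initial level set, the ZPRP, ZHS and ZLS methods drive the gradient to zero under both the Wolfe and the Armijo-type line search. The reason is the same in every case. Along a subsequence with a nonstationary limit, the decrease condition would force the steplengths to zero, and by continuity neither line search allows this.
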